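# An Averaging Principle for Multi-valued Nonexpansive Mappings on Compact Convex Sets and Viscosity Algorithms without the Endpoint Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a compact-valued nonexpansive self-mapping of a compact convex subset of a smooth Banach space. We prove that the reachable sets of small, slowly varying Lipschitz perturbations of $S$ are governed by a limit semigroup, which we characterize by an integral inequality. As a consequence, for slowly varying parameters, the set of all possible $n$-th iterates of the viscosity algorithm converges in the Hausdorff metric. No endpoint condition, convexity of values or continuous selection is required. The limit is the smallest invariant compact set that solves a variational inequality over the stationary measures of $S$. On arbitrary closed convex subsets of Hilbert spaces, the sets of iterates converge exactly when their union is relatively compact. We apply the results to a hybrid algorithm for Ky Fan inequalities on compact sets, and show by examples that neither smoothness nor compactness can be omitted.

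*2020 Mathematics Subject Classification:* 47H04; 47H09; 47H20; 47J25.

*Key words and phrases:* multi-valued nonexpansive mappings; endpoint condition; viscosity approximation; averaging; Ky Fan inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $\mathcal K(C)$ be the family of its nonempty compact subsets, with the Hausdorff metric $\mathcal H$. A mapping $S:C\to\mathcal K(C)$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y\in C$. Its fixed point set is $F(S)=\{p:p\in Sp\}$. Given a contraction $h:C\to C$, the viscosity algorithm is

$$x_1\in C,\qquad x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)y_n,\qquad y_n\in Sx_n. \tag{1.1}$$

We call any such sequence a *run*.

In 1967, Browder [4] and Halpern [10] studied the implicit and explicit forms of (1.1) for single-valued $S$ and constant $h$. Their work was extended by Reich [18], Wittmann [21], Moudafi [14] and Xu [22]. In a Hilbert space, if $F(S)\ne\emptyset$ and the parameters satisfy standard conditions, the iterates converge to the point $q\in F(S)$ for which

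$$\langle q-h(q),p-q\rangle\ge0,\qquad\forall p\in F(S). \tag{1.2}$$

In 1991, Pietramala [17] showed that Browder's theorem does not carry over to the fixed points of multi-valued mappings, even in Euclidean space. Positive results, such as [11], usually impose the *endpoint condition* $Sp=\{p\}$ on all solutions $p$.

In 2019, Onjai-uea and Phuengrattana [16] proposed a viscosity algorithm for a Ky Fan inequality, a variational inequality and two fixed point problems. Its weights, and its selections from a multi-valued mapping, may be chosen freely at every step. Their analysis assumes that the four problems have a common solution and that every common solution is an endpoint. This raises the question of what such an algorithm computes when these assumptions are dropped.

Individual runs then need not converge. We therefore study the set $X_n$ of all possible values of $x_n$:

$$X_1=\{x_1\},\qquad X_{n+1}=\bigcup_{x\in X_n}\big(\sigma_nh(x)+(1-\sigma_n)Sx\big). \tag{1.3}$$

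Two lines of earlier work are close to this problem. Vince [20] and Leśniak, Snigireva, Strobin and Vince [13] studied the attractors of finite systems of single-valued contractions as the contraction ratio tends to one. In [13], convergence is proved for a class of such families under a periodicity assumption. Our problem concerns evolution from an arbitrary initial set, for mappings that may have no continuous selection.

The recursion (1.3) also has two time scales. Averaging theorems for inclusions and control systems [1, 9] start from a given splitting into slow and fast variables, and typically identify the limit under an ergodicity-type hypothesis. Renault [19] showed that nonexpansiveness can replace such a hypothesis in proving the existence of long-run values. In (1.3) no splitting is given, and the slow perturbation acts on the state itself.

In this paper, we prove an averaging principle for every compact-valued nonexpansive mapping, assuming that $C$ is compact and $E$ is smooth (Theorem 3.2). Under the usual conditions (C1)–(C2) on $\{\sigma_n\}$, it implies that **the sets $X_n$ always converge** (Theorem 3.3). Their limit is the smallest nonempty compact set $A$ such that $S(A)=A$ and

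$$\int\min_{a\in P_A(y)}\langle h(x)-y,J(y-a)\rangle\,d\pi(x,y)\le0 \tag{1.4}$$

for every probability measure $\pi$ on the graph of $S$ with equal marginals. Here $J$ is the duality mapping and $P_A(y)$ is the set of points of $A$ nearest to $y$. In a Hilbert space, for $A=\{q\}$ and $\pi$ concentrated at $(p,p)$, this is the Minty form of (1.2).

Theorem 3.4 treats noncompact subsets of Hilbert spaces. In Section 4 we obtain a necessary and sufficient condition for all runs of a variant of the algorithm in [16] to converge on a compact set. Section 5 shows that Theorem 3.3 fails in every nonsmooth space, and also on the unit ball of $\ell^2$.

Our integral inequality is modeled on Bénilan's integral solutions [2]. The use of invariant measures to identify a singular limit follows [1, 7, 9]. The main difficulty is that the distance to a nonconvex set is not differentiable. We overcome it by following, along with a given trajectory, a second one that starts halfway to the set.

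## 2. Preliminaries and Useful Lemmas

In this section $E$ is a smooth real Banach space, $C\subset E$ is nonempty, compact and convex, and $D=\operatorname{diam}C$. Smoothness means that for each $u\in E$ there is exactly one $Ju\in E^*$ with $\langle u,Ju\rangle=\|u\|^2=\|Ju\|^2$. The mapping $J$ is norm-to-weak$^*$ continuous, so $(w,u)\mapsto\langle w,Ju\rangle$ is continuous. Moreover,

$$\langle v-u,Ju\rangle\le\tfrac12\|v\|^2-\tfrac12\|u\|^2\le\langle v-u,Jv\rangle. \tag{2.1}$$

The space $(\mathcal K(C),\mathcal H)$ is compact. We write $d(x,Z)$ for the distance from $x$ to $Z$, and $\operatorname{ex}(Y,Z)=\max_{y\in Y}d(y,Z)$. Multi-valued mappings act on sets by $SZ=\bigcup_{x\in Z}Sx$. Put

$$\varphi(y,Z)=\tfrac12d(y,Z)^2,\qquad \varphi'(y,Z;w)=\min_{a\in P_Z(y)}\langle w,J(y-a)\rangle .$$

A limit of nearest points is a nearest point, even when $y$ and $Z$ vary. Hence $\varphi'$ is lower semicontinuous on $C\times\mathcal K(C)\times(C-C)$. It is bounded there by $D^2$ in absolute value.

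**Lemma 2.1.** *Let $y,z\in C$ and $w=z-y$. If $Z_n\to Z$ in $\mathcal K(C)$ and $0<\lambda_n\to0$, then*

$$\liminf_{n\to\infty}\frac{\varphi(y+\lambda_nw,Z_n)-\varphi(y,Z_n)}{\lambda_n}\ge\varphi'(y,Z;w).$$

*Proof.* Choose $a_n\in P_{Z_n}(y+\lambda_nw)$. Since $\varphi(y,Z_n)\le\frac12\|y-a_n\|^2$, (2.1) shows that the quotient is at least $\langle w,J(y-a_n)\rangle$. Every cluster point of $\{a_n\}$ lies in $P_Z(y)$. □

**Lemma 2.2.** *For all $r,\varepsilon>0$ there is $\eta>0$ with the following property. If $p,m,a\in C$ and*

$$\|p-m\|\le r+\eta,\qquad\|m-a\|\le r+\eta,\qquad\|p-a\|\ge2r-\eta,$$

*then $|\langle w,J(m-a)-J(p-m)\rangle|\le\varepsilon$ for all $w\in C-C$.*

*Proof.* Otherwise compactness gives $p,m,a$ with $\|p-m\|=\|m-a\|=r$, $\|p-a\|=2r$ and $J(m-a)\ne J(p-m)$. The functional $\xi=\frac12J(p-a)$ has norm $r$, and $\langle p-m,\xi\rangle+\langle m-a,\xi\rangle=2r^2$. Both terms must therefore equal $r^2$. Smoothness gives $J(p-m)=\xi=J(m-a)$, a contradiction. □

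The next lemma is the standard description of a nonexpansive self-mapping of a compact metric space, applied to $\mathcal K(C)$.

**Lemma 2.3.** *Let $S:C\to\mathcal K(C)$ be nonexpansive, and put $\mathcal R=\bigcap_{n\ge0}\{S^nK:K\in\mathcal K(C)\}$.*

(i) *$S$ is an isometry of $\mathcal R$ onto itself. The uniform closure $\Gamma$ of $\{S^n|_{\mathcal R}:n\ge0\}$ is a compact abelian group of isometries, all of which preserve $\operatorname{ex}$.*

(ii) *There is a nonexpansive retraction $\Pi:\mathcal K(C)\to\mathcal R$ commuting with $S$ such that*

$$\theta_n:=\sup_{K\in\mathcal K(C)}\mathcal H(S^nK,S^n\Pi K)\to0.$$

*Proof.* We have $\operatorname{ex}(SY,SZ)\le\operatorname{ex}(Y,Z)$, so $S$ is nonexpansive on $\mathcal K(C)$. By compactness it maps $\mathcal R$ onto $\mathcal R$. A nonexpansive surjection of a compact metric space onto itself is an isometry [8].

The isometry group of $\mathcal R$ is compact by the Arzelà–Ascoli theorem. Thus $S^{n_i}|_{\mathcal R}\to\mathrm{id}$ for some $n_i\to\infty$, and $\Gamma$ is a compact abelian group. For $Y,Z\in\mathcal R$,

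$$\operatorname{ex}(Y,Z)=\lim_i\operatorname{ex}(S^{n_i}Y,S^{n_i}Z)\le\operatorname{ex}(SY,SZ).$$

This proves (i).

After passing to a subsequence, $S^{n_i}$ converges uniformly on $\mathcal K(C)$. Its limit $\Pi$ is a nonexpansive retraction onto $\mathcal R$ commuting with $S$. The sequence $\{\theta_n\}$ is nonincreasing, and $\theta_{n_i}\to0$ because $\Pi^2=\Pi$. □

Every $X\in\mathcal K(C)$ with $SX=X$ belongs to $\mathcal R$ and is fixed by $\Gamma$.

## 3. Main Results

We first consider a general perturbation of a nonexpansive mapping.

**Assumptions $\mathcal A$**

(A1) $C$ is a nonempty compact convex subset of a smooth real Banach space.

(A2) $G:C\to\mathcal K(C\times C)$ has closed graph.

(A3) There is $L\in\mathbb R$ such that the mappings $\Phi_\lambda x=\{(1-\lambda)y+\lambda z:(y,z)\in Gx\}$ satisfy

$$\mathcal H(\Phi_\lambda x,\Phi_\lambda x')\le e^{L\lambda}\|x-x'\|,\qquad\forall x,x'\in C,\ \lambda\in[0,1].$$

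The mapping $S=\Phi_0$ is nonexpansive, and we use the notation of Lemma 2.3 for it. Conversely, let $S:C\to\mathcal K(C)$ be nonexpansive and let $h:C\to\mathcal K(C)$ be $c$-Lipschitz, with any $c\ge0$. Then $Gx=Sx\times hx$ satisfies (A2) and (A3) with $L=c-1$.

For $Y,Z\in\mathcal K(C)$ and $u\in\Phi_\lambda x$ we have

$$\mathcal H(\Phi_\lambda Y,\Phi_\mu Z)\le e^{L\lambda}\mathcal H(Y,Z)+D|\lambda-\mu|, \tag{3.1}$$

$$d(u,\Phi_\lambda Z)\le e^{L\lambda}d(x,Z),\qquad d(u,SZ)\le d(x,Z)+D\lambda. \tag{3.2}$$

A *schedule* is a sequence $\{\lambda_k\}_{k\ge0}\subset(0,1]$ with infinite sum. For a schedule we put

$$t_k=\sum_{i<k}\lambda_i,\qquad \Psi_k=\Phi_{\lambda_{k-1}}\cdots\Phi_{\lambda_0},\qquad v=\lambda_0+\sum_{k\ge0}|\lambda_{k+1}-\lambda_k|,$$

with $\Psi_0=\mathrm{id}$. We call $v$ its *variation*. Note that $\lambda_k\le v$ for all $k$. A finite sequence is made into a schedule by repeating its last term.

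**Definition 3.1.** Let $\Omega=\{(g,x,y,z):g\in\Gamma,\ x\in C,\ (y,z)\in Gx\}$. A Borel probability measure $\pi$ on this compact space is *stationary* if $(g,x)$ and $(Sg,y)$ have the same law. For such $\pi$ and $X\in\mathcal R$, put

$$Q_\pi(X)=\int\varphi(x,gX)\,d\pi=\int\varphi(y,SgX)\,d\pi,\qquad V_\pi(X)=\int\varphi'(y,SgX;z-y)\,d\pi .$$

For $\omega\in\mathbb R$, a continuous curve $X:[0,\infty)\to\mathcal R$ is an *$\omega$-supersolution* if

$$Q_\pi(X(t))-Q_\pi(X(s))+\int_s^tV_\pi(X(u))\,du\le2\omega\int_s^tQ_\pi(X(u))\,du \tag{3.3}$$

for all $0\le s\le t$ and all stationary $\pi$.

**Theorem 3.2.** *Under Assumptions $\mathcal A$, there is a semigroup $\{U(t)\}_{t\ge0}$ on $\mathcal R$, commuting with $S$, with the following properties.*

(i) *For all $M,\varepsilon>0$ there are $\eta>0$ and $k_0\in\mathbb N$ such that*

$$\mathcal H\big(\Psi_kK,\ S^kU(t_k)\Pi K\big)\le\varepsilon$$

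*for every $K\in\mathcal K(C)$, every schedule with $v\le\eta$, and every $k\ge k_0$ with $t_k\le M$. For $K\in\mathcal R$, the restriction $k\ge k_0$ is unnecessary.*

(ii) *For $K\in\mathcal R$, the curve $U(\cdot)K$ is a $D$-Lipschitz $L$-supersolution. Every $L$-supersolution $X$ with $X(0)\supset K$ satisfies $X(t)\supset U(t)K$ for all $t\ge0$.*

(iii) *$\mathcal H(U(t)K,U(t)K')\le e^{Lt}\mathcal H(K,K')$ for all $K,K'\in\mathcal R$.*

*Proof.* In Steps 1–3 we consider a sequence of schedules, indexed by $n$, whose variations tend to zero. We suppress the index $n$. The symbol $o(1)$ refers to $n\to\infty$.

**Step 1.** *For $K\in\mathcal R$ there is a $D$-Lipschitz curve $Y:[0,\infty)\to\mathcal R$ with $Y(0)=K$ such that, along a subsequence,*

$$\sup_{g\in\Gamma}\ \max_{t_k\le M}\ \mathcal H\big(\Psi_kgK,\ S^kgY(t_k)\big)\to0,\qquad\forall M>0. \tag{3.4}$$

We call any curve obtained in this way a *limit curve*.

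Put $K_k=\Psi_kK$ and $\widetilde K_k=S^{-k}\Pi K_k$, where the inverse is taken in $\Gamma$. Then

$$\mathcal H(\widetilde K_{k+1},\widetilde K_k)=\mathcal H(\Pi K_{k+1},\Pi SK_k)\le D\lambda_k.$$

The step function equal to $\widetilde K_k$ on $[t_k,t_{k+1})$ therefore changes by at most $D(|t-s|+v)$ between times $s$ and $t$. By a diagonal argument, a subsequence of these functions converges locally uniformly to a $D$-Lipschitz curve $Y$ with $Y(0)=K$.

Fix $i\in\mathbb N$, and let $l=\min\{i,k\}$ and $Z=S^lK_{k-l}$. Then $\mathcal H(K_k,Z)\le iDv$. Also $\mathcal H(Z,\Pi Z)\le\theta_i$: this follows from the definition of $\theta_i$ if $l=i$, and from $Z\in\mathcal R$ if $l=k$. Hence

$$\mathcal H(K_k,S^k\widetilde K_k)=\mathcal H(K_k,\Pi K_k)\le2iDv+\theta_i.$$

As $i$ is arbitrary, the convergence in (3.4) holds for $g=\mathrm{id}$.

For any $Z\in\mathcal K(C)$, induction using (3.1) gives

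$$\mathcal H(\Psi_kSZ,\Psi_{k+1}Z)\le De^{|L|t_k}\Big(\lambda_0+\sum_{l<k}|\lambda_{l+1}-\lambda_l|\Big)\le De^{|L|t_k}v.$$

Thus convergence for $g$ implies convergence for $Sg$, and so it holds on a dense subset of $\Gamma$. Both sets in (3.4) are $e^{|L|M}$-Lipschitz functions of $g$. Since $\Gamma$ is compact, the convergence is uniform in $g$.

**Step 2.** *Every limit curve $Y$ is an $L$-supersolution.*

Put $Z_k(g)=\Psi_kS^{-k}gY(0)$. Then $Z_{k+1}(Sg)=\Phi_{\lambda_k}Z_k(g)$. By (3.4), $\mathcal H(Z_k(g),gY(t_k))\to0$ uniformly in $g$ and for bounded $t_k$. For $(g,x,y,z)\in\Omega$ and $w=z-y$, (3.2) gives

$$\varphi(y+\lambda_kw,Z_{k+1}(Sg))\le e^{2L\lambda_k}\varphi(x,Z_k(g)). \tag{3.5}$$

Fix a stationary $\pi$ and set

$$a_k=\int\varphi(x,Z_k(g))\,d\pi,\qquad b_k=\int\frac{\varphi(y+\lambda_kw,Z_{k+1}(Sg))-\varphi(y,Z_{k+1}(Sg))}{\lambda_k}\,d\pi .$$

Integrating (3.5) and using stationarity, we obtain

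$$a_{k+1}-a_k+\lambda_kb_k\le(e^{2L\lambda_k}-1)a_k.$$

Sum this over the indices with $s\le t_k<t$. We have $a_k-Q_\pi(Y(t_k))\to0$ uniformly. The integrands defining $b_k$ are bounded by $D^2$ in absolute value, so Lemma 2.1 and Fatou's lemma on $[s,t]\times\Omega$ yield

$$\liminf_{n\to\infty}\sum_{s\le t_k<t}\lambda_kb_k\ge\int_s^tV_\pi(Y(u))\,du.$$

This proves (3.3) with $\omega=L$.

**Step 3.** *If $Y$ is a limit curve and $X$ is an $\omega$-supersolution, then*

$$\operatorname{ex}(Y(t),X(t))\le e^{(L+\omega)t/2}\operatorname{ex}(Y(0),X(0)). \tag{3.6}$$

The function $\Delta(t)=\operatorname{ex}(Y(t),X(t))$ is continuous and nonnegative. It suffices to show that its upper right Dini derivative is at most $\frac12(L+\omega)\Delta(s)$ at every $s$ with $\Delta(s)>0$.

Fix such an $s$, put $r=\Delta(s)/2$, and let $\varepsilon>0$. Take $\eta\le\min\{r,\varepsilon\}$ as in Lemma 2.2. We work with the schedules that produce $Y$. For $\tau>0$, let $i$ and $N$ be the first indices with $t_i\ge s$ and $t_N\ge s+\tau$.

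*Construction of two chains.* Choose $p_N\in\Psi_NY(0)$ farthest from $S^NX(s+\tau)$. Then choose predecessors $p_k\in\Psi_kY(0)$ with $p_{k+1}\in\Phi_{\lambda_k}p_k$ for $i\le k<N$. By (3.4) and Lemma 2.3(i),

$$d(p_N,S^NX(s+\tau))=\Delta(s+\tau)+o(1),\qquad d(p_i,S^iX(s))\le2r+o(1). \tag{3.7}$$

Let $m_i\in C$ be the midpoint between $p_i$ and one of its nearest points in $S^iX(s)$. Then

$$\|p_i-m_i\|\le r+o(1),\qquad d(m_i,S^iX(s))\le r+o(1). \tag{3.8}$$

By (A3), we can successively choose $(y_k,z_k)\in Gm_k$ so that, with $w_k=z_k-y_k$ and $m_{k+1}=y_k+\lambda_kw_k$,

$$\|p_{k+1}-m_{k+1}\|\le e^{L\lambda_k}\|p_k-m_k\|. \tag{3.9}$$

For fixed $u$, (3.2) shows that along either chain the distance to $S^kX(u)$ increases by at most $D\lambda_k$ at step $k$. Apply this forward from $m_i$ and backward from $p_N$. Using (3.7)–(3.9) and the continuity of $X$ and $\Delta$, we find that for every sufficiently small $\tau$, and then all large $n$,

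$$\|p_k-m_k\|\le r+\tfrac\eta2,\qquad d(m_k,S^kX(u))\le r+\tfrac\eta2,\qquad d(p_k,S^kX(u))\ge2r-\tfrac\eta2 \tag{3.10}$$

for all $i\le k\le N$ and $u\in[s,s+\tau]$. Fix such a $\tau$.

*An estimate along the second chain.* Put $\ell_k=\langle w_k,J(p_{k+1}-m_{k+1})\rangle$, which does not depend on $u$. Let $a$ be a point of $S^{k+1}X(u)$ nearest to $y_k$. Since $y_k\in Sm_k$, we have $\|y_k-a\|\le d(m_k,S^kX(u))$. For large $n$, Lemma 2.2 therefore applies to $p_{k+1},m_{k+1},a$. Together with (2.1), it gives

$$\begin{aligned}\varphi(m_{k+1},S^{k+1}X(u))&\le\tfrac12\|y_k-a\|^2+\lambda_k\langle w_k,J(m_{k+1}-a)\rangle\\&\le\varphi(m_k,S^kX(u))+\lambda_k(\ell_k+\varepsilon).\end{aligned}$$

Now fix $k$ with $i\le k<N$. Sum these inequalities from $i$ to $k-1$ with $u=s$, and from $k$ to $N-1$ with $u=s+\tau$. The result is

$$\begin{aligned}\varphi(m_N,S^NX(s+\tau))\le{}&\varphi(m_i,S^iX(s))+\sum_{l=i}^{N-1}\lambda_l(\ell_l+\varepsilon)\\&+\varphi(m_k,S^kX(s+\tau))-\varphi(m_k,S^kX(s)).\end{aligned} \tag{3.11}$$

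*Passage to a stationary measure.* Let $\nu_n$ be the probability measure on $\Omega\times C$ that places mass $\lambda_k/(t_N-t_i)$ at $(S^k,m_k,y_k,z_k,p_{k+1})$ for $i\le k<N$. Pass to a subsequence along which $\nu_n$ converges weakly to some $\nu$. Let $\pi$ be the marginal of $\nu$ on $\Omega$.

For a continuous function $\psi$ on $\Gamma\times C$, summation by parts gives

$$\Big|\sum_{k=i}^{N-1}\lambda_k\big[\psi(S^{k+1},m_{k+1})-\psi(S^k,m_k)\big]\Big|\le2v\|\psi\|_\infty.$$

Since $\|m_{k+1}-y_k\|\le Dv\to0$ and $t_N-t_i\to\tau$, the measure $\pi$ is stationary. By uniform continuity we also have

$$\sum_{k=i}^{N-1}\lambda_k\ell_k\to\tau\bar\ell,\qquad\text{where }\ \bar\ell=\int\langle z-y,J(p-y)\rangle\,d\nu.$$

By (3.10), every $(g,x,y,z,p)$ in the support of $\nu$ satisfies, for all $u\in[s,s+\tau]$,

$$\|p-y\|\le r+\tfrac\eta2,\qquad d(y,SgX(u))\le r+\tfrac\eta2,\qquad d(p,SgX(u))\ge2r-\tfrac\eta2.$$

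In particular, $|d(y,SgX(u))-r|\le\eta$, and Lemma 2.2 applies to $p$, $y$ and every $a\in P_{SgX(u)}(y)$. Hence

$$V_\pi(X(u))\ge\bar\ell-\varepsilon,\qquad|2Q_\pi(X(u))-r^2|\le3r\varepsilon. \tag{3.12}$$

Average (3.11) over $k$ with the weights $\lambda_k/(t_N-t_i)$, and let $n\to\infty$. By (3.8), (3.3) and (3.12),

$$\begin{aligned}\limsup_{n\to\infty}\varphi(m_N,S^NX(s+\tau))&\le\tfrac12r^2+\tau(\bar\ell+\varepsilon)+Q_\pi(X(s+\tau))-Q_\pi(X(s))\\&\le\tfrac12r^2+\tau(\omega r^2+c_0\varepsilon),\end{aligned}$$

where $c_0=2+3|\omega|r$. Since $d\le(r^2+d^2)/(2r)$ for every real $d$, it follows that

$$d(m_N,S^NX(s+\tau))\le r+\tau(\omega r+c_0\varepsilon/r)+o(1).$$

Also $\|p_N-m_N\|\le e^{L\tau}r+o(1)$ by (3.8) and (3.9). The triangle inequality and (3.7) now give

$$\Delta(s+\tau)\le e^{L\tau}r+r+\tau(\omega r+c_0\varepsilon/r).$$

Subtract $\Delta(s)=2r$, divide by $\tau$, and let $\tau\to0$ and then $\varepsilon\to0$. The Dini derivative is at most $(L+\omega)r$, as required.

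**Step 4.** *Conclusion.*

By Steps 2 and 3, any two limit curves starting at $K\in\mathcal R$ contain each other, whichever schedules produce them. Denote the unique limit curve by $U(\cdot)K$. Steps 1–3 give (ii) and (iii). By (3.4), $gU(\cdot)K$ is a limit curve starting at $gK$, so $U(t)$ commutes with $\Gamma$.

By uniqueness, (3.4) holds along every sequence of schedules with $v\to0$. For $t_k\le M$, both $\Psi_k$ and $U(t_k)$ are $e^{|L|M}$-Lipschitz. The convergence is therefore uniform over the compact space $\mathcal R$, which proves (i) for $K\in\mathcal R$. For general $K\in\mathcal K(C)$, $k\ge k_0$ and $t_k\le M$, (3.1) gives

$$\mathcal H(\Psi_kK,\Psi_k\Pi K)\le e^{|L|M}(\theta_{k_0}+2k_0Dv).$$

Choosing $k_0$ large and then $\eta$ small completes the proof of (i).

Finally, let $K\in\mathcal R$, $k=\lfloor ns\rfloor$ and $l=\lfloor nt\rfloor$. By (i) and (3.1), the set $\Phi_{1/n}^{k+l}K$ is within $o(1)$ of both $S^{k+l}U(s+t)K$ and $S^{k+l}U(t)U(s)K$. Since $S$ is an isometry on $\mathcal R$, we get $U(s+t)=U(t)U(s)$. □

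We now return to the viscosity algorithm. Let $\{\sigma_n\}\subset(0,1]$ satisfy the conditions used for single-valued mappings in [22]:

(C1) $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$;

(C2) $\sum_n|\sigma_{n+1}-\sigma_n|<\infty$ or $\sigma_{n+1}/\sigma_n\to1$.

A *stationary measure of $S$* is a Borel probability measure on $\{(x,y):y\in Sx\}$ with equal marginals.

**Theorem 3.3.** *Let $C$ be a nonempty compact convex subset of a smooth real Banach space. Let $S:C\to\mathcal K(C)$ be nonexpansive and let $h:C\to C$ be a contraction. There is $A\in\mathcal K(C)$ such that the following hold for every $x_1\in C$ and every $\{\sigma_n\}$ satisfying* (C1)–(C2).

(i) *The sets $X_n$ in (1.3) converge to $A$. The unique sets $A_\lambda\in\mathcal K(C)$ satisfying*

$$A_\lambda=\bigcup_{x\in A_\lambda}\big(\lambda h(x)+(1-\lambda)Sx\big),\qquad0<\lambda\le1,$$

*also converge to $A$ as $\lambda\to0$.*

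(ii) *$A$ is the smallest nonempty compact subset of $C$ that satisfies $SA=A$ and (1.4) for all stationary measures of $S$.*

(iii) *Every run of (1.1) has all its cluster points in $A$, and some run has cluster set exactly $A$. Moreover, $A\cap F(S)\ne\emptyset$.*

*Proof.* Let $c<1$ be a Lipschitz constant of $h$. Apply Theorem 3.2 to $Gx=Sx\times\{h(x)\}$, with $L=c-1<0$. The contraction $U(1)$ has a unique fixed point $A\in\mathcal R$. Since $S$ and every $U(t)$ commute with $U(1)$, they also fix $A$. Consequently,

$$\mathcal H(S^kU(t)\Pi K,A)\le De^{Lt}\qquad\text{for all }K,\ k,\ t. \tag{3.13}$$

(i) Fix $M>0$. For large $n$, let $m<n$ be the largest index with $\sigma_m+\dots+\sigma_{n-1}\ge M$. This sum is at most $M+1$. By (C1), $m\to\infty$ and $n-m\to\infty$. By (C1) and either alternative in (C2), the variation of the block $(\sigma_m,\dots,\sigma_{n-1})$ tends to zero.

Theorem 3.2(i) with $K=X_m$, together with (3.13), gives $\limsup_n\mathcal H(X_n,A)\le De^{LM}$. Letting $M\to\infty$ proves $X_n\to A$. The sets $A_\lambda$ exist and are unique by (3.1) and the contraction principle. The same argument with constant schedules gives $A_\lambda\to A$.

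(ii) Let $\pi$ be a stationary measure of $S$. Its product with the Haar measure of $\Gamma$, with $z=h(x)$, is stationary on $\Omega$. The constant curve $A$ is an $L$-supersolution, and $L<0$. Thus (3.3) implies (1.4).

Conversely, suppose that $X\in\mathcal K(C)$ satisfies $SX=X$ and (1.4), with $X$ in place of $A$. The $(x,y)$-marginal of any stationary measure on $\Omega$ is a stationary measure of $S$, and $\Gamma$ fixes $X$. Hence the constant curve $X$ is a $0$-supersolution. By (3.6), $\operatorname{ex}(A,X)\le e^{Lt/2}\operatorname{ex}(A,X)$ for all $t$, so $A\subset X$.

(iii) The first assertion follows from (i). Choose a sequence $\{a_j\}\subset A$ whose cluster set is $A$. Given a finite run $x_1,\dots,x_m$, apply (i) to the initial point $x_m$ and the parameters $\{\sigma_n\}_{n\ge m}$. This extends the run to a later point within $1/j$ of $a_j$. Doing so for $j=1,2,\dots$ produces a run with cluster set $A$.

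By Nadler's theorem [15], the multi-valued contraction $\Phi_\lambda$ has a fixed point $x_\lambda$. It belongs to $A_\lambda$ by (3.2), and $d(x_\lambda,Sx_\lambda)\le D\lambda$. Any cluster point of $x_\lambda$ as $\lambda\to0$ lies in $A\cap F(S)$. □

In Hilbert spaces, loss of compactness is the only obstruction to convergence.

**Theorem 3.4.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S:C\to\mathcal K(C)$ be nonexpansive, let $h:C\to C$ be a contraction, and assume* (C1)–(C2). *Then the sets $X_n$ in (1.3) converge in the Hausdorff metric if and only if $\bigcup_nX_n$ is relatively compact. If $\dim H<\infty$, this holds if and only if $SZ\subset Z$ for some nonempty bounded set $Z\subset C$.*

*Proof.* The union of a Hausdorff convergent sequence of compact sets is totally bounded. Conversely, suppose that $K=\overline{\bigcup_nX_n}$ is compact. Then $C'=\overline{\operatorname{conv}}(K\cup SK\cup h(K))$ is compact. Let $P$ be the metric projection onto $C'$. On $C'$, the nonexpansive mapping $PS$ and the contraction $Ph$ generate the same sets $X_n$, so Theorem 3.3 applies.

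If $X_n\to A$, then $\mathcal H(X_{n+1},SX_n)\to0$ gives $SA=A$. Conversely, let $Z$ be bounded with $SZ\subset Z$. Put $M=\sup_{a,b\in Z}\|h(a)-b\|$, and let $c<1$ be a Lipschitz constant of $h$. Every run satisfies

$$d(x_{n+1},Z)\le(1-(1-c)\sigma_n)\,d(x_n,Z)+\sigma_nM.$$

Thus $d(x_n,Z)\le\max\{d(x_1,Z),M/(1-c)\}$. The union $\bigcup_nX_n$ is therefore bounded, and it is relatively compact when $\dim H<\infty$. □

## 4. Application to Ky Fan Inequalities

Let $C$ be a nonempty compact convex subset of a real Hilbert space $H$. Let $f:C\times C\to\mathbb R$ be continuous and convex in its second variable, with $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$. Write $Sol(f,C)$ for the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. For each $x\in C$ there is a unique $Rx\in C$ such that

$$f(Rx,y)+\langle y-Rx,Rx-x\rangle\ge0,\qquad\forall y\in C.$$

The resolvent $R$ is firmly nonexpansive, and $F(R)=Sol(f,C)$; see [6].

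Let $T:C\to C$ be a $\kappa$-strict pseudocontraction, and let $B:C\to H$ be $\delta$-inverse strongly monotone. Fix $\mu\in(0,1-\kappa]$ and $\eta\in(0,2\delta)$. The mappings

$$T_1=(1-\mu)I+\mu T,\qquad T_2=P_C(I-\eta B)$$

are nonexpansive. Their fixed point sets are $F(T)$ and the solution set $VI(B,C)$ of the variational inequality for $B$; see [5, 16].

Let $S:C\to\mathcal K(C)$ be nonexpansive, let $h:C\to C$ be a contraction, and fix $a\in(0,\frac14)$. Consider

$$\begin{cases}z_n=Rx_n,\quad u_n\in Sz_n,\\ y_n=\alpha_nz_n+\beta_nu_n+\gamma_nT_1z_n+\zeta_nT_2z_n,\\ x_{n+1}=\sigma_nh(x_n)+(1-\sigma_n)y_n,\end{cases} \tag{4.1}$$

where the four weights are at least $a$, have sum one, and are otherwise arbitrary. This is the algorithm of [16], with the resolvent in place of the extragradient steps and with fixed $\mu$ and $\eta$. The set

$$\mathcal F=F(T)\cap F(S)\cap Sol(f,C)\cap VI(B,C)$$

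may be empty.

**Theorem 4.1.** *In this setting, fix $x_1\in C$ and assume* (C1)–(C2).

(i) *The set of all possible values of $x_n$ in (4.1) converges to a compact set independent of $x_1$ and $\{\sigma_n\}$.*

(ii) *All runs of (4.1) converge if and only if there is $q\in\mathcal F$ such that*

$$Sq=\{q\}\qquad\text{and}\qquad\langle q-h(q),p-q\rangle\ge0,\quad\forall p\in\mathcal F. \tag{4.2}$$

*In that case they converge to $q$, uniformly over all selections and weights.*

*Proof.* Let $Wx$ be the set of all possible $y_n$ when $x_n=x$. It is compact. Matching equal weights and nearest selections shows that $W$ is nonexpansive. Theorem 3.3 gives (i). It also shows that all runs converge if and only if the limit set is a singleton $\{q\}$. By Theorem 3.3(ii), this holds exactly when

$$Wq=\{q\},\qquad\int\langle h(x)-y,y-q\rangle\,d\pi\le0 \tag{4.3}$$

for every stationary measure $\pi$ of $W$.

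Since $a<\frac14$, the admissible weights contain a relatively open subset of the hyperplane on which their sum is one. Thus $Wq=\{q\}$ forces $Rq=u=T_1Rq=T_2Rq=q$ for every $u\in SRq$. Hence $Wq=\{q\}$ is equivalent to $q\in\mathcal F$ and $Sq=\{q\}$.

Fix such a point $q$. For $y\in Wx$ we have $\|y-q\|\le\|Rx-q\|\le\|x-q\|$. If equality holds throughout, firm nonexpansiveness gives $Rx=x$. Strict convexity then forces the four averaged vectors to coincide, so $y=x\in\mathcal F$.

Under a stationary measure, equality holds almost everywhere because the marginals agree. The stationary measures of $W$ are therefore exactly the probability measures on $\{(p,p):p\in\mathcal F\}$. The inequality in (4.3) becomes

$$\langle p-h(p),p-q\rangle\ge0,\qquad\forall p\in\mathcal F. \tag{4.4}$$

Since $I-h$ is monotone, (4.2) implies (4.4).

For the converse, let $p\in\mathcal F$ and $m=q+t(p-q)$, where $0<t<1$. There is $u\in Sm$ with $\|u-p\|\le\|m-p\|$. Also $\|u-q\|\le\|m-q\|$, because $Sq=\{q\}$. These inequalities force $u=m$. The other three sets defining $\mathcal F$ are convex, so $m\in\mathcal F$. Apply (4.4) to $m$, divide by $t$, and let $t\to0$ to obtain (4.2). □

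**Remark 4.2.** We fixed $\mu$ because a vanishing relaxation parameter can act on the same slow time scale as $h$. The condition $\mu_n\to0$ in [16, Theorem 3.1] is not sufficient for the conclusion stated there. Take $C=[0,1]$, $f=0$, $B=0$, $T=0$, $Sx=\{x\}$, $h=1$, equal weights, and $\mu_n=\sigma_n=1/(n+1)$. That algorithm becomes

$$x_{n+1}=\sigma_n+(1-\sigma_n)(1-\sigma_n/4)x_n=x_n+\sigma_n\big(1-\tfrac54x_n\big)+O(\sigma_n^2).$$

It converges to $4/5$, whereas $\mathcal F=\{0\}$.

## 5. Examples

We first compute the limit for a mapping with no continuous selection.

**Example 5.1.** Let $C$ be the closed unit disc of $\mathbb C=\mathbb R^2$, let $h\equiv u\in C$, and put

$$S(\rho e^{i\theta})=\{\rho e^{i\theta/2},-\rho e^{i\theta/2}\}.$$

Matching branches preserves radii and halves angles, so $S$ is nonexpansive. We claim that $A$ is the closed disc about $0$ of radius

$$\beta=\max_\nu\int\langle u,\zeta\rangle\,d\nu(\zeta),$$

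where $\nu$ ranges over the probability measures on the unit circle that are invariant under $\zeta\mapsto\zeta^2$. This maximization problem was studied by Bousch [3]. Normalized arc length gives the value zero, so $\beta\ge0$.

The set $S^nx$ consists of $2^n$ equally spaced points when $x\ne0$. The compact sets with $SX=X$ are therefore exactly the rotation-invariant ones. The stationary measures are mixtures of the laws of $(\rho\zeta^2,\rho\zeta)$, where $\zeta$ has an invariant law $\nu$.

Let $I$ be the set of radii of such a set $X$. If $\rho>0$ has a unique nearest point $\rho'\in I$, the corresponding integral in (1.4) equals

$$(\rho-\rho')\Big(\int\langle u,\zeta\rangle\,d\nu-\rho\Big). \tag{5.1}$$

For $I=[0,\beta]$ this is nonpositive. If $I$ omits a point of $(0,\beta)$, it omits some $\rho\in(0,\beta)$ with a unique nearest point $\rho'$. Then (5.1) is positive for a maximizing $\nu$ when $\rho>\rho'$, and for normalized arc length when $\rho<\rho'$. Theorem 3.3(ii) proves the claim.

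For $u=i$, the point $0$ is an endpoint and solves (1.2) on $F(S)=[0,1]$. Nevertheless, the cycle with angles $2\pi/7$, $4\pi/7$, $8\pi/7$ gives $\beta\ge\sqrt7/6$. Thus it is not enough to test (1.4) on fixed points.

The next example shows that the conclusion of Theorem 3.3 characterizes smooth spaces. Oscillating constructions of this kind go back to Kohlberg and Neyman [12].

**Example 5.2.** Let $E$ be nonsmooth. There are a unit vector $e$ and distinct norm-one functionals $\xi_1,\xi_2$ with $\xi_1(e)=\xi_2(e)=1$. Choose $u$ with $\xi_1(u)=1$ and $\xi_2(u)=-1$. Then $\|ae+bu\|\ge|a|+|b|$ for all real $a,b$. On $C=\{ae+bu:|a|\le1,\ 0\le b\le1\}$, define

$$S(ae+bu)=\{P_{[-1,1]}(a+\psi(b))\,e\},\qquad\psi(b)=\tfrac12b\sin\log b,\quad\psi(0)=0.$$

The function $\psi$ is $1$-Lipschitz, so $S$ is nonexpansive. For $h\equiv u$,

$$A_\lambda=\big\{\tfrac12(1-\lambda)(\sin\log\lambda)\,e+\lambda u\big\},$$

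which has no limit as $\lambda\to0$.

Without compactness, even a single coordinate projection of $A_\lambda$ may fail to converge.

**Example 5.3.** Let $C$ be the closed unit ball of $\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Define a linear operator $N$ by $Ne_0=0$ and $Ne_k=e_{k+1}$ for $k\ge1$. Put

$$\psi(x)=\max\big\{0,\ \tfrac14-d\big(x,\{\tfrac12e_{j!}:j\ge1\}\big)\big\},\qquad Sx=\{Nx,\ e_1,\ \psi(x)e_0\}.$$

Then $S$ is nonexpansive. For $h\equiv0$ and $t=1-\lambda$, direct substitution gives

$$A_\lambda=\{0\}\cup\{t^ke_k:k\ge1\}\cup\{t\psi(t^ke_k)e_0:k\ge1\}.$$

We have $\psi(t^ke_k)>0$ exactly when $k$ is a factorial and $\frac14<t^k<\frac34$. For $t=2^{-1/j!}$, the largest $e_0$-coordinate in $A_\lambda$ is $t/4$. For $t=2^{-1/(3\cdot j!)}$ with $j\ge5$, it is zero. Hence $\max_{x\in A_\lambda}\langle x,e_0\rangle$ has no limit as $\lambda\to0$.
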